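# Tight Selectivity Bounds for Box Indices over Embedding Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive query on a knowledge graph can be answered by mapping the embedding vectors into $\alpha$ dimensions, retrieving one axis-parallel box from an R-tree, and checking the retrieved entities in the original space. We determine how selective this box can be when both the map and the choice of box are arbitrary. Suppose that, in a Euclidean space of unrestricted dimension, each point within distance 1 of the query must be retrieved with a fixed probability $p\in(0,1)$. For $\alpha,c\ge2$ with $c^2\ge\log\alpha$, we prove that the best possible bound on the retrieval probability of points at distance at least $c$ is $\exp(-\Theta(\alpha c^2/\log\alpha))$. The constants depend only on $p$, and the time to evaluate the map is not charged. By comparison, the exponent is at most $\alpha\log c+O(\alpha)$ for linear maps and $O(c^2)$ for one locality-sensitive hash table. For query regions from any family of bounded VC dimension, such as balls in fixed dimension, the exponent is $O(c^2\log c)$. For fixed $\alpha$ and $c$ in the above range, we also give a random workload on which a box scheme described by $o(n)$ bits, even one trained on the data, must retrieve $\Omega(n)$ of the $n$ possible answers per query on average to achieve constant recall.

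## I. Introduction

Consider a knowledge graph of viewers and films, and the query: *which unseen film would this viewer most enjoy?* A translational embedding [2] represents the viewer by a vector $\mathbf h$ and the relationship "enjoys" by a vector $\mathbf r$. The predicted answer is the film whose vector $\mathbf t$ is nearest to $\mathbf h+\mathbf r$.

Li, Ge, and Chen [1] answer such queries with a spatial index. They apply a Gaussian random projection into a very small dimension $\alpha$, such as 3. An R-tree retrieves a box around the projected query, and each entity in the box is checked in the original space. For fixed $\alpha$, their analysis shows that an entity $c$ times farther away than the answer is retrieved with probability $O(c^{-\alpha})$.

However well the tree is built, the query pays for every entity in the box. We therefore ask how far this probability can be lowered. An R-tree does not require its coordinates to be linear, or even continuous, functions of the embedding. Nor does it require the box to be centered at the image of the query. We allow all of these freedoms.

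The answer is $\exp(-\Theta(\alpha c^2/\log\alpha))$ at constant recall, for $\alpha,c\ge2$ with $c^2\ge\log\alpha$. To attain it, we store a hash label in each coordinate and let the query ignore the labels that it can see are unreliable.

The matching lower bound faces two difficulties. First, a real coordinate can hold any number of bits, so one cannot count boxes. Second, the sides of a box may all fail on the same near pairs, so constant overall recall does not force any single side to be reliable.

The closest earlier results concern narrower tests. For the equality tests of locality-sensitive hashing (LSH), the optimal exponent at constant recall has order $c^2$ [4]–[6]. Concatenating $\alpha$ hash values does not help, because the result is still an equality test. Ternary LSH [7] adds wildcards and reaches exponent $\Omega(\alpha)$ when $c^2$ has order $\log\alpha$. To our knowledge, no earlier construction multiplies the gains from $\alpha$ and $c^2$, and no matching lower bound was known for general boxes, even for $\alpha=3$.

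This paper contributes the following, all at fixed recall:

- A nonlinear transform with exponent $\Omega(\alpha c^2/\log\alpha)$ in the above range (Section III).
- A matching lower bound for every transform and every rule that chooses one box per query (Section IV).
- An $O(c^2\log c)$ limit on the exponent for query regions of bounded VC dimension, and a hard top-1 workload for trained transforms with short descriptions (Section V).

All proofs are in the Appendix.

## II. Problem Formulation

We write $x$ for an entity vector and $y$ for a query point such as $\mathbf h+\mathbf r$. Both lie in Euclidean $\mathbb R^d$. Logarithms are natural. We fix $p\in(0,1)$ throughout. The letter $C$ denotes a positive constant that depends at most on $p$ and may change between occurrences.

**Definition 1. (Filter)** A *filter* is a Borel set $F\subseteq\mathbb R^d\times\mathbb R^d$. The *candidates* of a query $y$ form the set $F(y)=\{x:(x,y)\in F\}$. An *$\alpha$-dimensional box filter* has
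$$F(y)=\{x:\varphi(x)\in B(y)\},$$
where $\varphi:\mathbb R^d\to\mathbb R^\alpha$ is Borel and $B(y)$ is a closed axis-parallel box whose endpoints are Borel functions of $y$. The box may be degenerate, unbounded, or empty.

**Definition 2. (Exponent)** A random filter has *recall $p$ and exponent $L$ at gap $c$* if, for all $x$ and $y$,
$$\|x-y\|\le1\ \Rightarrow\ \Pr[x\in F(y)]\ge p,\qquad \|x-y\|\ge c\ \Rightarrow\ \Pr[x\in F(y)]\le e^{-L}.$$
Let $L^*(\alpha,c)$ be the supremum of the exponents that random $\alpha$-dimensional box filters with recall $p$ achieve in every dimension $d$.

**Remarks.** Once its search radius is fixed, the scheme of [1] is a random box filter. Among $n$ far entities, a filter with exponent $L$ retrieves at most $ne^{-L}$ in expectation. We count only these candidates. Computing $\varphi$, choosing the box, and searching the tree are free.

**Theorem 1.** *For every integer $\alpha\ge2$ and every $c\ge2$ with $c^2\ge\log\alpha$,*
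$$\frac1C\cdot\frac{\alpha c^2}{\log\alpha}\ \le\ L^*(\alpha,c)\ \le\ C\cdot\frac{\alpha c^2}{\log\alpha}.$$

For example, at $\alpha=3$ the theorem covers every $c\ge2$ and gives $\Theta(c^2)$, whereas Gaussian projection gives $3\log c+O(1)$. At $c^2=\alpha$ it gives $\Theta(\alpha^2/\log\alpha)$, whereas linear maps give $O(\alpha\log\alpha)$ and one hash table gives $O(\alpha)$.

## III. An Optimal Transform of Embedding Vectors

### A. Overall Approach

A routine likelihood-ratio calculation shows that the dependence on $c$ in [1] is the best that a linear map can give.

**Theorem 2.** *Suppose that, in every dimension, some random filter has recall $p$ and exponent $L$ at gap $c\ge2$, and depends on $x$ only through a linear map into $\mathbb R^\alpha$. Then $L\le\alpha\log c+C\alpha$, whatever the shape of its query regions.*

We therefore use $\alpha$ independent random partitions of $\mathbb R^d$ and store one cell label per coordinate. If all labels had to agree, each partition could separate a near pair with probability only about $1/\alpha$. This would force the cells to be very large.

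However, the query can tell whether it lies close to a cell boundary. When it does, it leaves that coordinate unconstrained. In the other coordinates, a margin of about $\sqrt{\log\alpha}$ standard deviations makes separation unlikely.

The use of wildcards near boundaries comes from Shinde et al. [7]. Our partition is the Poisson functional representation [8] of a Gaussian distribution.

### B. The Transform and the Query Box

Set $\varepsilon=(1-p)/3$ and $\omega^2=4\varepsilon^{-2}\log(e\alpha/\varepsilon)$. Let $g$ be the density of $N(0,\omega^2I_d)$. Take independent Poisson processes $\Pi_1,\dots,\Pi_\alpha$ on $\mathbb R^d\times(0,\infty)$, each with Lebesgue intensity.

The *score* of a point $(a,T)\in\Pi_j$ at $y$ is $T/g(a-y)$. The label $\ell_j(y)$ is the value $T$ of the point with the smallest score. For each $y$ this point almost surely exists and is unique; otherwise set $\ell_j(y)=0$. We call $y$ *safe in $\Pi_j$* if the second smallest score is at least $e^\varepsilon$ times the smallest.

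The transform is $\varphi(x)=(\ell_1(x),\dots,\ell_\alpha(x))$, and the box is chosen as follows.

**Algorithm 1: QueryBox$(y)$**

1. For each $j$ such that $y$ is safe in $\Pi_j$, set $I_j\leftarrow\{\ell_j(y)\}$.
2. For every other $j$, set $I_j\leftarrow\mathbb R$.
3. If line 2 applied to more than $\alpha/2$ coordinates, return $\emptyset$.
4. Return $I_1\times\dots\times I_\alpha$.

Line 3 gives up on queries whose boxes would be too permissive. Its cost is included in the recall.

**Theorem 3.** *For all $d,\alpha\ge1$, this filter retrieves $x$ with probability at least $p$ whenever $\|x-y\|\le1$. For all $x$ and $y$,*
$$\Pr[x\in F(y)]\le2^\alpha\exp\Big(-\frac{\alpha\|x-y\|^2}{16\omega^2}\Big).$$

Thus one transform gives a Gaussian tail at all large distances simultaneously. We have not optimized the constants, and we make no claim about evaluation time.

## IV. A Matching Lower Bound for Boxes

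### A. Preliminary: Gaussian Pairs

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For $s\in(0,1]$, let $P_s$ be the law of $(x,y)$, where
$$x=(1-s)y+\sqrt{s(2-s)}\,\xi$$
and $y,\xi\sim\gamma$ are independent. Small $s$ gives a near pair, and $P_1$ gives an independent pair.

**Lemma 1.** *Consider a class of filters closed under rescaling. Suppose that, in every dimension, a random filter from the class has recall $p$ and exponent $L$ at gap $c\ge2$. Then for $s=1/(2c^2)$, some deterministic filter in the class has $P_s(F)\ge p/2$ and $P_1(F)\le(8/p)e^{-L}$.*

An *$m$-test* is a filter of the form $\{(x,y):u(x)\le v(y)\}$, where $u,v:\mathbb R^d\to\mathbb R^m$ are Borel and the order is coordinatewise. A box filter is a $2\alpha$-test; infinite endpoints are removed by applying $\arctan$ to both sides. Our task is to bound $P_1(F)$ from below for $m$-tests.

### B. Separating Thresholds

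Every accepted pair has a *separator*, meaning a vector $w$ with $u(x)\le w\le v(y)$. If separators have short descriptions, then one of them serves many pairs, and the test accepts a large product set.

We find separators by descending a k-d tree of fan-out $2^{\Theta(1/s)}$. Hypercontractivity shows that $u(x)$ and $v(y)$ rarely descend together for long. This use of hypercontractivity follows the lower bounds for hashing [5], [9], [10].

**Lemma 2.** *There is an absolute constant $C_0$ such that every $m$-test with $P_s(F)>0$ satisfies*
$$\log\frac1{P_1(F)}\le\frac{C_0}s\Big(m+\log\frac1{P_s(F)}\Big).$$

This already gives $L^*=O(\alpha c^2)$, which is tight for fixed $\alpha$. The lemma also tolerates exponentially small recall, and we need this below.

### C. Gaining the Logarithm

At $s=1/\log m$, Lemma 2 spends $O(\log m)$ bits per inequality. We reduce this to $O(1)$ in three steps.

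1. We fix the thresholds of at most $m^{1/3}$ inequalities, chosen so that each remaining inequality rarely rejects a near pair that these accept.
2. Rare rejection gives slack. A suitable threshold for one query remains usable for queries a constant distance away.
3. We use the slack to round each threshold to a value of constant entropy.

The first step restricts the queries to a small set, which may have many distant pieces. Slack alone does not permit rounding on such a set. The next lemma supplies a nearby distribution on which it does. Here $D$ is relative entropy and $[N]=\{1,\dots,N\}$.

**Lemma 3.** *Let $K,N\ge1$ be integers, let $\sigma\in(0,1]$, and let $Y$ be a Borel set with $\gamma(Y)\ge e^{-K}$. There is a probability measure $\nu$ on $\{y:\operatorname{dist}(y,Y)<\sigma\}$, with $D(\nu\|\gamma)\le CK^2/\sigma^2$, that has the following property. For every Borel $\theta:\mathbb R^d\to[N]$ there is a Borel $w:\mathbb R^d\to[N]$ such that:*

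- *$w(y)$ lies between the minimum and the maximum of $\theta$ on the open ball of radius $1/8$ about $y$;*
- *$w(y)$ has Shannon entropy at most $C$ when $y\sim\nu$.*

The entropy bound does not depend on $d$, $K$, or $N$. We obtain $\nu$ by nearly minimizing a log-Sobolev functional. The analysis uses the IMS localization identity from the study of Schrödinger operators [12].

**Lemma 4.** *If $m\ge4$, $s=1/\log m$, and an $m$-test has $P_s(F)\ge p$, then $P_1(F)\ge e^{-Cm}$.*

Applied conditionally, Lemma 4 lets us multiply the noise by $\log m$ while keeping recall $e^{-Cm}$. Lemma 2 then covers the remaining noise.

**Theorem 4.** *If $m\ge4$, $s\le1/\log m$, and an $m$-test has $P_s(F)\ge p$, then*
$$P_1(F)\ge\exp\Big(-\frac{Cm}{s\log m}\Big).$$

## V. Other Query Regions and Top-k Queries

### A. Regions of Bounded VC Dimension

An index could also retrieve a ball, an ellipsoid, or a union of a few boxes. In fixed dimension, each of these families has bounded VC dimension, and taking preimages under $\varphi$ cannot increase it. Such regions can improve the exponent by at most a factor of order $\log c$.

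**Theorem 5.** *Suppose the sets $F(y)$ form a family of VC dimension at most $V$, where $V\ge1$. If $P_s(F)\ge p$, then*
$$\log\frac1{P_1(F)}\le\frac{CV^2}s\log\frac{2V}s.$$
*Consequently, any exponent that random filters of this kind achieve in every dimension, with recall $p$ and gap $c\ge2$, is at most $CV^2c^2\log(Vc)$.*

For example, balls in $\mathbb R^3$ have $V=4$, so their best exponent is $O(c^2\log c)$. It is $\Omega(c^2)$ for large $c$, by Theorem 3 with a single coordinate.

The proof selects a candidate set by the exponential mechanism [13]. A chaining argument shows that this choice reveals little about the query beyond what a slightly noisy copy reveals. Entropy contraction then bounds the total information.

### B. Top-k Queries with a Trained Transform

A transform may be learned after the graph has been seen. Some restriction is then necessary, since a transform that stores every answer is perfect. As in the work of Andoni and Razenshteyn on hashing [11], we restrict the description length. It suffices to consider $k=1$.

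Fix a relationship vector $\mathbf r$. Draw tails $\mathbf t_i$ and heads $\mathbf h_i$, for $i\in[n]$, so that the pairs $(\mathbf t_i,\mathbf h_i+\mathbf r)$ are independent with law $P_{1/(2c^2)}$. Query $i$ asks for the tail nearest to $\mathbf h_i+\mathbf r$.

**Theorem 6.** *Let $\alpha$ and $c$ be as in Theorem 1. For a suitable $C$, let $\beta=\exp(-C\alpha c^2/\log\alpha)$, $n\ge2$, and $d\ge C\log n$. Let $\mathcal F$ be a finite family of $\alpha$-dimensional box filters, fixed in advance. With probability at least $1-1/n-2|\mathcal F|e^{-\beta n/12}$, both of the following hold.*

1. *The answer to each query $i$ is $\mathbf t_i$, and every other tail is at least $c$ times as far from the query point.*
2. *Every $F\in\mathcal F$ that retrieves the answer for at least $pn$ queries also retrieves, on average, at least $\beta(n-1)$ wrong tails per query.*

For fixed $\alpha$ and $c$, the theorem covers any $2^{o(n)}$ filters. The good scaling reported in [1] on real graphs therefore cannot become a sublinear worst-case guarantee for such filters, even when every answer is well separated.

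## VI. Related Work

**Projection and spatial indexing.** Searching a low-dimensional random projection with an R-tree underlies both SRS [3] and the virtual knowledge graph index [1]. Those works analyze a particular linear map. We optimize over all maps for a single box query.

**Hashing and its lower bounds.** The results in [4]–[6] determine the optimal exponent of Euclidean LSH. For fixed $\alpha$, ball carving [4] already attains order $c^2$, so the new feature of our construction is its growth with $\alpha$. Lower bounds for list-based and cell-probe structures [9], [10] charge for the lists or memory cells accessed. Our model finds the contents of a box for free, so those bounds do not directly apply. Ternary LSH [7] is a special box filter. It has only $3^\alpha$ signatures, so by pigeonhole its exponent at constant recall is $O(\alpha)$, however large $c$ is.

**Limits of low-dimensional representations.** Weller et al. [14] study which top-$k$ sets an embedding can realize. Frick, Hosseini, and Vasileuski [15] bound the sign-rank of gap Hamming distance. Bourneuf, Kiladjian, and Thomassé [16] prove that separating all close pairs on a sphere from all nearly antipodal pairs requires unbounded VC dimension. These results require correctness on every specified pair. Our filters may miss a constant fraction of near pairs, and we ask how rare their false positives can be.

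## VII. Conclusions and Future Work

At fixed recall, and for $\alpha,c\ge2$ with $c^2\ge\log\alpha$, one box in $\alpha$ dimensions has optimal exponent $\Theta(\alpha c^2/\log\alpha)$. Nonlinear transforms thus improve greatly on the polynomial tail of random projection. At fixed dimension and gap, however, they still retrieve a constant fraction of far entities in the worst case.

We do not know whether the factor $\log c$ in Theorem 5 is necessary, or what the right dependence on $V$ is. It would also be useful to attain Theorem 1 with a fast transform and small constants.

## Appendix: Proofs

### A. Tools

We use three published results.

**(T1) Gaussian hypercontractivity [17].** Let $a,b$ be standard Gaussian vectors with correlation $\rho\in[0,1]$. Then $\Pr[a\in A,\,b\in B]\le(\gamma(A)\gamma(B))^{1/(1+\rho)}$. If $q\ge2$ and $\rho^2\le1/(q-1)$, then $\|\mathbb E[f(b)\mid a]\|_q\le\|f\|_2$.

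**(T2) The log-Sobolev inequality [18].** If $\psi$ is bounded and Lipschitz with $\int\psi^2d\gamma=1$, then $D(\psi^2\gamma\|\gamma)\le2\int\|\nabla\psi\|^2d\gamma$. We also use its entropy-decay form: replacing a random vector $y$ by $\sqrt{1-\tau}\,y+\sqrt\tau\,\xi$, with $\xi\sim\gamma$ independent, multiplies its relative entropy from $\gamma$ by at most $1-\tau$.

**(T3) Haussler's bound [19].** Fix a probability measure and $\delta\in(0,1]$. A family of VC dimension at most $V$, where $V\ge1$, has a subfamily of size at most $(C/\delta)^V$ that approximates every member to within symmetric difference of measure $\delta$.

We also record three elementary facts.

*Quantile cuts.* For a finite measure on $\mathbb R$ and an integer $b\ge2$, there are at most $b-1$ cut points whose complementary open intervals each carry at most a $1/b$ fraction of the mass.

*Collisions.* Let $u,v$ be Borel maps from $\mathbb R^d$ into the same space, and let $\mu$ be the average of their laws under $\gamma$. If the sets $Q_i$ are disjoint and $\mu(Q_i)\le\delta$, then (T1) and the AM–GM inequality give
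$$P_s[\exists i:\ u(x),v(y)\in Q_i]\le\sum_i\mu(Q_i)^{2/(2-s)}\le\delta^{s/2}.\tag{1}$$

*Shifts.* Write $P_s(E\mid y)$ for the probability that $x\in E$ given $y$. The likelihood ratio between the conditional laws at $y'$ and $y$ has second moment at most $e^{\|y-y'\|^2/s}$. By Cauchy–Schwarz,
$$P_s(E\mid y')^2\le e^{\|y-y'\|^2/s}\,P_s(E\mid y).\tag{2}$$

### B. Proofs of Lemma 1 and Theorem 2

*Lemma 1.* As $d\to\infty$, the quantity $\|x-y\|^2/d$ tends in probability to $2s$ under $P_s$ and to $2$ under $P_1$. Rescale the filter so that its near distance is $\sqrt{3sd}$. Its far distance becomes $\sqrt{3d/2}$. For large $d$ we therefore have $\mathbb EP_s(F)\ge3p/4$ and $\mathbb EP_1(F)\le2e^{-L}$.

The event $P_s(F)\ge p/2$ has probability at least $p/4$. Some filter in this event has $P_1(F)\le(8/p)e^{-L}$. ∎

*Theorem 2.* Take $F$ from Lemma 1. It depends only on $(\bar x,y)$, where $\bar x$ is the orthogonal projection of $x$ onto a subspace of dimension at most $\alpha$. The density of $(\bar x,y)$ under $P_s$, relative to $P_1$, is at most $s^{-\alpha/2}e^{\|\bar x\|^2/2}$.

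By Markov's inequality, $\|\bar x\|^2\le4\alpha/p$ except with probability $p/4$. Hence $P_1(F)\ge(p/4)s^{\alpha/2}e^{-2\alpha/p}$. Substituting $s=1/(2c^2)$ finishes the proof. ∎

### C. Proof of Theorem 3

Fix $x$, $y$, and one process $\Pi_j$. Put $\kappa=\|x-y\|/\omega$. By the Poisson mapping theorem, the scores $\tau_1<\tau_2<\cdots$ at $y$ form a unit-rate Poisson process. Their locations $a_i$ are independent $N(y,\omega^2I)$ vectors, independent of the scores. Since $\tau_1/\tau_2$ is uniform on $(0,1)$, the query is unsafe with probability $1-e^{-\varepsilon}\le\varepsilon$.

*Near pairs.* Suppose $0<\|x-y\|\le1$; if $x=y$, the labels agree trivially. The score of point $i$ at $x$ is $\tau_i\exp(-\kappa\xi_i+\kappa^2/2)$, where the $\xi_i$ are independent standard normals. If $y$ is safe and the labels differ, then some $i\ge2$ satisfies
$$e^\varepsilon\tau_1\le\tau_i\le e^{\kappa(\xi_i-\xi_1)}\tau_1.$$
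Let $Z\sim N(0,2\kappa^2)$. Since $\mathbb E\tau_1=1$ and $2\kappa^2\le\varepsilon$, the expected number of such $i$ is
$$\mathbb E(e^Z-e^\varepsilon)_+\le e^{\kappa^2}\Pr[Z>\varepsilon-2\kappa^2]\le\exp\Big(\varepsilon-\frac{\varepsilon^2}{4\kappa^2}\Big)\le\frac\varepsilon\alpha.$$
So some safe coordinate rejects $x$ with probability at most $\varepsilon$. By Markov's inequality, line 3 returns $\emptyset$ with probability at most $2\varepsilon$. The recall is at least $1-3\varepsilon=p$.

*Arbitrary pairs.* The winning locations at $x$ and $y$ have laws $N(x,\omega^2I)$ and $N(y,\omega^2I)$. If they coincide, one of them lies on the far side of the bisector of $x$ and $y$ from its own mean. The labels therefore agree with probability at most $2\Pr[N(0,1)\ge\kappa/2]\le e^{-\kappa^2/8}$.

Retrieval requires agreement in at least $\alpha/2$ of the independent coordinates. A union bound over subsets of coordinates gives $2^\alpha e^{-\alpha\kappa^2/16}$. ∎

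### D. Proof of Lemma 2

Put $p_0=P_s(F)$ and $b=\lceil2^{4/s}\rceil$. Let $\mu$ be the average of the laws of $u$ and $v$. For each cell $Q\subseteq\mathbb R^m$ arising below and each coordinate $j$, fix quantile cuts that divide $Q$ along coordinate $j$ into open slabs of measure at most $\mu(Q)/b$.

Given $(x,y)\in F$, start with $Q=\mathbb R^m$ and $j=1$. Repeat the following until $j>m$.

- *Descend.* If $u(x)$ and $v(y)$ lie in the same slab, replace $Q$ by that slab.
- *Advance.* Otherwise $[u_j(x),v_j(y)]$ contains a cut. Let $w_j$ be the least such cut, keep $Q$, and increase $j$.

Both $u(x)$ and $v(y)$ always lie in $Q$. A run that finishes outputs a separator $w$.

The coordinates used in the first $R$ descents form a nondecreasing sequence, so there are at most $2^{R+m}$ possibilities. For a fixed sequence, the cells that can be reached are disjoint and have measure at most $b^{-R}$. By (1), the pairs that make at least $R$ descents have probability at most
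$$2^{R+m}b^{-Rs/2}\le2^{m-R}.$$
This is at most $p_0/2$ for $R=m+1+\lceil\log_2(1/p_0)\rceil$.

Every other run finishes within $R+m$ steps, and each step has at most $2b$ outcomes. Hence some fixed $w$ satisfies
$$P_s[u(x)\le w\le v(y)]\ge\delta:=(p_0/2)(2b)^{-(R+m)}.$$
Both $\gamma(u\le w)$ and $\gamma(v\ge w)$ are then at least $\delta$. The product of these two sets lies in $F$, so $P_1(F)\ge\delta^2$. Since $\log(2b)=O(1/s)$, the lemma follows. ∎

### E. Proof of Lemma 3

*Step 1: choosing $\nu$.* Call $\psi$ *admissible* if it is bounded and Lipschitz, vanishes wherever $\operatorname{dist}(y,Y)\ge\sigma$, and has $\int\psi^2d\gamma=1$. Define
$$\Lambda(\psi)=4\int\|\nabla\psi\|^2d\gamma-D(\psi^2\gamma\|\gamma).$$
By (T2), $\Lambda(\psi)\ge D(\psi^2\gamma\|\gamma)\ge0$.

Let $Y_i=\{y:\operatorname{dist}(y,Y)\le i\sigma/K\}$. Since $\gamma(Y_0)\ge e^{-K}$, some $i<K$ has $\gamma(Y_{i+1})\le e\gamma(Y_i)$. Normalizing the function
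$$\min\{1,\ (i+1-K\operatorname{dist}(y,Y)/\sigma)_+\}$$
gives an admissible function with $\Lambda\le4eK^2/\sigma^2$.

Choose an admissible $\psi$ with $\Lambda(\psi)\le\inf\Lambda+1/N$, and set $\nu=\psi^2\gamma$. Then $D(\nu\|\gamma)\le CK^2/\sigma^2$.

*Step 2: small sets have small interiors.* Write $S^-=\{y:\operatorname{dist}(y,S^c)\ge1/16\}$. Let $k\ge1$, and let $S_1,S_2,\dots$ be finitely many disjoint Borel sets with $\nu(S_i)\le2^{-k}$. We claim that
$$\sum_i\nu(S_i^-)\le\frac Ck\sum_i\nu(S_i)+\frac2N.\tag{3}$$

Put $t_i=\min\{1,16\operatorname{dist}(\cdot,S_i^c)\}$. At each point, at most one $t_i$ is nonzero. Define $\chi_i=\sin(\pi t_i/2)$ for $i\ge1$, and $\chi_0=\cos(\pi\sum_it_i/2)$. Then $\sum_{i\ge0}\chi_i^2=1$, and almost everywhere
$$\sum_{i\ge0}\|\nabla\chi_i\|^2\le C\,\mathbf 1_{\bigcup_iS_i}.$$

Let $q_i=\int\chi_i^2d\nu$. For $q_i>0$, the function $\psi_i=\psi\chi_i/\sqrt{q_i}$ is admissible; write $\nu_i=\psi_i^2\gamma$. Terms with $q_i=0$ contribute nothing below. The identity $\sum_i\chi_i\nabla\chi_i=0$ and the chain rule for relative entropy give
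$$\sum_iq_i\Lambda(\psi_i)=\Lambda(\psi)+4\int\sum_i\|\nabla\chi_i\|^2d\nu-\sum_iq_iD(\nu_i\|\nu).$$
The left side is at least $\Lambda(\psi)-1/N$. For $i\ge1$, the measure $\nu_i$ is concentrated on $S_i$, so $D(\nu_i\|\nu)\ge k\log2$. Also $q_i\ge\nu(S_i^-)$. This proves (3).

*Step 3: rounding.* Build a binary search tree on $[N]$. The pivot of an interval $I$ is a median of $\theta(y)$ conditioned on $\theta(y)\in I$, for $y\sim\nu$. If that event is null, use any element of $I$. The children of $I$ are its nonempty parts strictly below and strictly above the pivot. At depth $k$, the sets $S_I=\theta^{-1}(I)$ are disjoint and have $\nu$-measure at most $2^{-k}$.

For a point $y$, consider the interval between the minimum and maximum of $\theta$ on the open ball of radius $1/8$ about $y$. Descend the tree toward this interval until a pivot lies in it. Let $w(y)$ be that pivot, and let $k(y)<N$ be its depth.

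If $k(y)\ge k$, then the whole ball lies in one set $S_I$ at depth $k$, so $y\in(S_I^-)^-$. Applying (3) twice gives
$$\nu[k(y)\ge k]\le C/k^2+C/N.$$
Summing over $1\le k\le N$ yields $\mathbb E_\nu k(y)\le C$. The nodes of a binary tree have a prefix-free code that uses $2k+1$ bits at depth $k$. Hence $w(y)$ has entropy at most $C$. ∎

### F. Proof of Lemma 4

For bounded $m$, the claim follows from Lemma 2. We may therefore assume $1/8+\sqrt s\le1/7$. For points at distance at most $1/7$, the exponential factor in (2) is then at most $m^{1/48}$.

*Step 1: discretizing.* For each $j$, take quantile cuts for the average law of $u_j$ and $v_j$, with $b=\lceil(2m/p)^{2/s}\rceil$. Round $u_j$ up and $v_j$ down to the nearest cut, using $\pm\infty$ if there is none.

This shrinks $F$. An accepted pair is lost only if $u_j(x)$ and $v_j(y)$ share an open interval for some $j$. By (1), this has probability at most $mb^{-s/2}\le p/2$. After relabeling, we may thus assume that all $u_j$ and $v_j$ take values in $[N]$, that $\log N\le C\log^2m$, and that $P_s(F)\ge p/2$.

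*Step 2: fixing a few thresholds.* Let $F_J$ be the test that uses only the inequalities in $J$. Start with $J=\emptyset$, and add an index whenever this lowers $P_s(F_J)$ by more than $m^{-1/3}$. At the end, $|J|\le m^{1/3}$, and each function
$$e_j(y)=P_s\big(F_J(y)\cap\{u_j>v_j(y)\}\mid y\big)$$
has mean at most $m^{-1/3}$.

Call $y$ *good* if
$$P_s(F(y)\mid y)\ge\frac p4,\qquad\sum_je_j(y)\le\frac{16m^{2/3}}p,\qquad\gamma(F(y))\le\frac{16P_1(F)}p.\tag{4}$$
The first condition holds with probability at least $p/4$. Each of the others fails with probability at most $p/16$. The good points therefore have measure at least $p/8$.

By pigeonhole, there is a set $Y$ of good points on which $(v_j)_{j\in J}$ is constant and which has $\gamma(Y)\ge(p/8)N^{-|J|}$. Let $A$ be the common value of $F_J(y)$ on $Y$. Apply Lemma 3 to $Y$, with $\sigma=\sqrt s$ and $K\le Cm^{1/3}\log^2m$. The resulting measure satisfies
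$$D(\nu\|\gamma)\le Cm^{2/3}\log^5m\le Cm.$$

Now draw $y\sim\nu$ and $x\sim P_s(\cdot\mid y)$. Let $y^*$ be the first point of a fixed countable dense subset of $Y$ with $\|y-y^*\|<\sqrt s$. By (2) and (4),
$$\Pr[x\in F(y^*)]\ge p':=p^2/(16e).\tag{5}$$

*Step 3: rounding the thresholds.* Define
$$G_j(t,z)=P_s(A\cap\{u_j>t\}\mid z),\qquad\theta_j(z)=\min\{t\in[N]:G_j(t,z)\le m^{-1/24}\}.$$
The minimum exists because $G_j(N,z)=0$. Let $w_j$ be the rounding of $\theta_j$ given by Lemma 3.

Call $j$ *exceptional* if $e_j(y^*)>m^{-1/6}$. By (4), at most $Cm^{5/6}$ indices are exceptional. Note that $e_j(y^*)=G_j(v_j(y^*),y^*)$.

Take any $z$ with $\|z-y\|<1/8$. If $j$ is not exceptional, then (2) gives
$$G_j(v_j(y^*),z)\le(m^{1/48-1/6})^{1/2}\le m^{-1/24},$$
so $\theta_j(z)\le v_j(y^*)$. For every $j$, (2) also gives
$$G_j(\theta_j(z),y)\le(m^{1/48-1/24})^{1/2}=m^{-1/96}.$$
The value $w_j(y)$ lies between two such values $\theta_j(z)$, and $G_j$ is nonincreasing in $t$. Therefore
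$$w_j(y)\le v_j(y^*)\ \text{ for nonexceptional }j,\qquad G_j(w_j(y),y)\le m^{-1/96}\ \text{ for all }j.\tag{6}$$

*Step 4: a separator of entropy $O(m)$.* Flag $j$ if it is exceptional, or if $x\in A$ and $u_j(x)>w_j(y)$. Set $W_j=v_j(y^*)$ when $j$ is flagged, and $W_j=w_j(y)$ otherwise.

By (6), we always have $W\le v(y^*)$. If $x\in F(y^*)$, then $x\in A$ and $u(x)\le W$.

The expected number of flags is at most $Cm^{95/96}$. The vector $W$ is determined by the flags, the values $w_j(y)$, and its flagged entries. Its entropy thus satisfies
$$H(W)\le m\log2+Cm+Cm^{95/96}\log N\le Cm.$$

By Markov's inequality, $W$ lies in a fixed set of $e^{Cm}$ values except with probability $p'/3$. Since $\mathbb E_\nu(\log\frac{d\nu}{d\gamma})_+\le D(\nu\|\gamma)+1$, we likewise have $\frac{d\nu}{d\gamma}(y)\le e^{Cm}$ except with probability $p'/3$. Together with (5), this gives a fixed vector $\bar w$ with
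$$\Pr\Big[W=\bar w,\ \ u(x)\le\bar w,\ \ \tfrac{d\nu}{d\gamma}(y)\le e^{Cm}\Big]\ge e^{-Cm}.$$

Changing the law of $y$ back to $\gamma$ shows that the left side is at most $e^{Cm}\gamma(u\le\bar w)$. Hence $\gamma(u\le\bar w)\ge e^{-Cm}$. Finally, $\bar w\le v(y^*)$ for some good $y^*$, so $\{u\le\bar w\}\subseteq F(y^*)$. The last condition in (4) gives $P_1(F)\ge e^{-Cm}$. ∎

### G. Proofs of Theorems 4 and 1

*Theorem 4.* Put $t=s\log m\le1$. For $z\in\mathbb R^d$, define the $m$-test
$$F_z=\{(x',y'):(\sqrt{1-t}\,z+\sqrt t\,x',\ \sqrt{1-t}\,z+\sqrt t\,y')\in F\}.$$
Comparing covariances shows that $\mathbb E_{z\sim\gamma}P_{s'}(F_z)=P_{ts'}(F)$ for every $s'\in(0,1]$.

Taking $s'=1/\log m$, we find that $P_{s'}(F_z)\ge p/2$ with probability at least $p/2$. For these $z$, Lemma 4 with recall $p/2$ gives $P_1(F_z)\ge e^{-Cm}$. Taking $s'=1$ now yields $P_t(F)\ge(p/2)e^{-Cm}$. Lemma 2 at noise $t$ gives $\log(1/P_1(F))\le Cm/t$. ∎

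*Theorem 1.* Put $m=2\alpha$ and $s=1/(2c^2)$. The hypotheses imply $s\le1/\log m$. The upper bound on $L^*$ follows from Lemma 1 and Theorem 4 with recall $p/2$.

If $c^2\ge32\omega^2$, then Theorem 3 gives exponent at least $\alpha c^2/(32\omega^2)$. This suffices because $\omega^2\le C\log\alpha$.

Otherwise $\log\alpha\le c^2\le C\log\alpha$, and we need only exponent $\alpha/C$. Use a matrix of independent standard normal entries, with a cube of half-width $\lambda=\sqrt{2\log(\alpha/(1-p))}$ about the projected query. A near point is missed with probability at most $\alpha e^{-\lambda^2/2}=1-p$. Since $\lambda/c\le C$, a far point is retrieved with probability at most $\Pr[|N(0,1)|\le\lambda/c]^\alpha\le e^{-\alpha/C}$. ∎

### H. Proof of Theorem 5

*Step 1: a finite family.* Put $\beta=4P_1(F)/p$, and assume $\beta<1$, as otherwise there is nothing to prove. For a Borel set $S$, let $f_S(y)=P_s(S\mid y)$. This function is continuous in $y$.

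The queries with $f_{F(y)}(y)\ge p/2$ and $\gamma(F(y))\le\beta$ have measure at least $p/4$. They are covered by the open sets $\{f_S>p/3\}$, where $S$ ranges over their candidate sets. Passing to a countable subcover and then truncating gives a finite family $\mathcal S$ with VC dimension at most $V$ such that
$$\gamma(S)\le\beta\ \text{ for all }S\in\mathcal S,\qquad\mathbb E\max_{S\in\mathcal S}f_S(y)\ge p_1:=p^2/15.$$

*Step 2: an information bound.* For a distribution $\pi$ on $\mathcal S$ and $\lambda\ge2$, choose a random set $W$ by the rule
$$\Pr[W=S\mid y]\propto\pi(S)e^{\lambda f_S(y)}.\tag{7}$$
We claim that, for $y\sim\gamma$, the mutual information satisfies
$$I(W;y)\le M\log\lambda,\qquad\text{where }M=CV^2/s.\tag{8}$$
We may discard sets with $\pi(S)=0$.

Put $\tau=s/(8V)$. Write $y=\sqrt{1-\tau}\,z+\sqrt\tau\,a$ with $z,a\sim\gamma$ independent, and fix $z$. Conditionally on $z$, the standardized vector $x$ has squared correlation at most $\tau/s=1/(8V)$ with $a$. By (T1),
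$$\|f_S-f_{S'}\|_{L^{8V}(a)}\le\Pr[x\in S\triangle S'\mid z]^{1/2}.$$

Apply (T3) to the law of $x$ given $z$. For each $i\ge0$, it gives approximations $S^{(i)}$ to the sets $S$, with error at most $4^{-i}$, that take at most $(C4^i)^V$ values. Bounding a maximum by an $\ell_{8V}$ norm over the possible pairs gives
$$\mathbb E_a\max_S|f_{S^{(i+1)}}-f_{S^{(i)}}|\le(C4^i)^{2V/(8V)}\cdot2^{1-i}\le C2^{-i/2}.$$
Since $\mathcal S$ is finite, $S^{(i)}$ equals $S$ up to a null set for large $i$. Sum these bounds from $i_0=\lceil2\log_2\lambda\rceil$ onward. The error $\Delta=\max_S|f_S-f_{S^{(i_0)}}|$ then has $\mathbb E_a\Delta\le C/\lambda$.

Group the sets by the value of $S^{(i_0)}$. The number $\Gamma$ of groups satisfies $\log\Gamma\le CV\log\lambda$. Let the distribution $Q$ choose a uniform group and then sample from $\pi$ within it. Restricting the normalizing sum in (7) to the group of $S$ gives
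$$\Pr[W=S\mid y]\le e^{2\lambda\Delta}\,\Gamma\,Q(S).$$
Since $Q$ does not depend on $a$, the mutual information between $W$ and $a$ at this $z$ is at most $\log\Gamma+2\lambda\mathbb E_a\Delta$. Hence $I(W;y\mid z)\le CV\log\lambda$.

Applying (T2) to the law of $y$ given $W$ shows that $I(W;z)\le(1-\tau)I(W;y)$. Since $I(W;y)=I(W;z)+I(W;y\mid z)$, we obtain (8).

*Step 3: choosing $\pi$.* Let $\Psi(\lambda)$ be the supremum of $\mathbb Ef_W(y)-I(W;y)/\lambda$ over all randomized choices of $W\in\mathcal S$ from $y$. Recall that
$$I(W;y)=\min_\pi\mathbb E\,D\big(\Pr[W=\cdot\mid y]\,\big\|\,\pi\big).$$
For fixed $\pi$, the best rule is (7), and its value is continuous in $\pi$. The supremum is therefore attained by a rule of the form (7).

Using the optimal rule for $2\lambda$ at parameter $\lambda$, we get from (8) that
$$\Psi(\lambda)\ge\Psi(2\lambda)-\frac{M\log(2\lambda)}{2\lambda}.$$
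Also $\lim_{\lambda\to\infty}\Psi(\lambda)\ge p_1$, because $I(W;y)\le\log|\mathcal S|$. Summing over repeated doublings gives $\Psi(\lambda)\ge p_1-3M(\log\lambda)/\lambda$. This is at least $p_1/2$ for $\lambda=CM^2$.

Take the optimal rule at this $\lambda$, and draw $x\sim P_s(\cdot\mid y)$ independently of $W$ given $y$. Then $\Pr[x\in W]\ge p_1/2$ and $I(W;x)\le M\log\lambda$. If $W$ and $x$ were independent, the event $x\in W$ would have probability at most $\beta$. Data processing for this event gives
$$\frac{p_1}2\log\frac1\beta\le M\log\lambda+\log2.$$
This proves the first assertion. The second follows from Lemma 1. ∎

### I. Proof of Theorem 6

Put $s=1/(2c^2)$ and $y_i=\mathbf h_i+\mathbf r$. The variable $\|\mathbf t_i-y_i\|^2$ has law $2s\chi_d^2$. For $j\ne i$, the variable $\|\mathbf t_j-y_i\|^2$ has law $2\chi_d^2$. Except with probability $n^2e^{-d/C}$, all the former are at most $3sd$ and all the latter are at least $3d/2=c^2\cdot3sd$. This probability is at most $1/n$ when $d$ is a sufficiently large multiple of $\log n$, which proves the first assertion.

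Now fix $F\in\mathcal F$. If $P_s(F)<p/2$, then by Hoeffding's inequality it retrieves $pn$ answers with probability at most $e^{-p^2n/2}$.

Otherwise Theorem 4 gives $P_1(F)\ge2\beta$, for a suitable constant in $\beta$. Let $U$ be the fraction of ordered pairs $i\ne j$ with $(\mathbf t_j,y_i)\in F$. Following Hoeffding [20], write $U$ as an average, over permutations of $[n]$, of means taken over $\lfloor n/2\rfloor$ disjoint pairs. Each such mean averages independent Bernoulli variables with parameter $P_1(F)$. By convexity of the exponential, their Chernoff bound also holds for $U$:
$$\Pr[U<\beta]\le\exp\big(-P_1(F)\lfloor n/2\rfloor/8\big)\le e^{-\beta n/12}.$$
We may assume $\beta\le p^2$. A union bound over $\mathcal F$ completes the proof. ∎

## References

[1] Y. Li, T. Ge, and C. Chen, "Online indices for predictive top-k entity and aggregate queries on knowledge graphs," *ICDE*, 2020.

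[2] A. Bordes, N. Usunier, A. García-Durán, J. Weston, and O. Yakhnenko, "Translating embeddings for modeling multi-relational data," *NIPS*, 2013.

[3] Y. Sun, W. Wang, J. Qin, Y. Zhang, and X. Lin, "SRS: Solving c-approximate nearest neighbor queries in high dimensional Euclidean space with a tiny index," *PVLDB*, 2014.

[4] A. Andoni and P. Indyk, "Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions," *FOCS*, 2006.

[5] R. Motwani, A. Naor, and R. Panigrahy, "Lower bounds on locality sensitive hashing," *SIAM J. Discrete Math.*, 2007.

[6] R. O'Donnell, Y. Wu, and Y. Zhou, "Optimal lower bounds for locality-sensitive hashing (except when q is tiny)," *ACM Trans. Comput. Theory*, 2014.

[7] R. Shinde, A. Goel, P. Gupta, and D. Dutta, "Similarity search and locality sensitive hashing using ternary content addressable memories," *SIGMOD*, 2010.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

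[9] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," *SODA*, 2017.

[10] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," *FOCS*, 2010.

[11] A. Andoni and I. Razenshteyn, "Tight lower bounds for data-dependent locality-sensitive hashing," *SoCG*, 2016.

[12] H. Cycon, R. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[13] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[14] O. Weller, M. Boratko, I. Naim, and J. Lee, "On the theoretical limitations of embedding-based retrieval," arXiv:2508.21038, 2025.

[15] F. Frick, K. Hosseini, and A. Vasileuski, "A $\mathbb Z_2$-topological framework for sign-rank lower bounds," arXiv:2604.01510, 2026.

[16] R. Bourneuf, A. Kiladjian, and S. Thomassé, "Ramsey obstructions to disambiguation," arXiv:2609.16359, 2026.

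[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, ch. 11.

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014, ch. 5.

[19] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, 1995.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
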